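# Ties in the m out of n Bootstrap: A Short Proof, Two Counterexamples, and a Repair

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of a corrected form of the theorem of Bickel, Götze and van Zwet on the m out of n bootstrap with replacement, for i.i.d. data and bounded test functions. It uses the Cauchy–Schwarz and Markov inequalities once each, and no theory of U statistics. The variance assertion is obtained as stated. The bias and consistency assertions are false as stated. Under the original hypotheses they hold for all statistics exactly when $m=O(n^{2/3})$, provided that, for consistency, the test function is uniformly continuous. If it is merely continuous, the range for consistency is exactly $m=o(n^{1/2})$. If the condition on ties is instead imposed on resamples with $O(m^2/n)$ tied pairs, the same proof covers every $m=o(n)$ for uniformly continuous test functions.

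**Key words and phrases:** Bootstrap, consistency, m out of n, subsampling, ties.

## 1. Introduction

When Efron's (1979) bootstrap is inconsistent, a standard response is to draw resamples of size $m$, with $m\to\infty$ and $m/n\to0$. Politis and Romano (1994) showed that, without replacement, this requires little beyond the existence of a limit law. With replacement, a resample contains ties. These can be ignored if $m=o(n^{1/2})$; see Politis, Romano and Wolf (1999). For larger $m$ the general result is Theorem 2 of Bickel, Götze and van Zwet (1997), henceforth BGZ. It asserts consistency for all $m=o(n)$ when the statistic is insensitive to about $m^{1/2}$ ties.

BGZ write the bootstrap as a mixture of U statistics indexed by the partitions of $m$, and apply Hoeffding's (1948) variance bound to each. They then use the mean and variance of the occupancy distribution, and a further argument for the largest multiplicity. The nearest shortcut we know is the representation of a V statistic as a single U statistic with a weighted composite kernel, due to Zhou, Mentch and Hooker (2019). This gives the variance assertion, again through Hoeffding's bound. Su (2026) treats all $m=o(n)$ for one particular statistic, the zeroth Betti curve, by comparison with the sampling law at the expected number of distinct points.

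This paper does three things.

- It bounds the variance directly, without sorting the resamples or rewriting the bootstrap.
- It obtains the other two assertions from a single first moment, that of the number of tied pairs. For uniformly continuous test functions this works for all $m=o(n)$, once the condition on ties is placed at the scale $m^2/n$.
- It shows that those two assertions are false in their printed generality, and proves them for exactly those sequences $m(n)$ for which they are valid.

The ingredients have precedents. Averaging over disjoint blocks is a device of Hoeffding (1963). Inequality (3.1) below is a crude relative of the maximal correlation bound of Dembo, Kagan and Shepp (2001). Soloff, Barber and Willett (2023) use Cauchy–Schwarz in a similar spirit to prove the stability of bagging. No result from these papers, or from BGZ, is used in our proofs.

Section 2 states the claims of BGZ and gives examples of success and failure. Section 3 contains the theorems and their proofs, and Section 4 draws conclusions. The examples are checked in the Appendix.

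## 2. Successes and failures of the condition on ties

Let $X_1,X_2,\ldots$ be i.i.d. with law $F$, and let $\hat F_n$ be the empirical distribution of the first $n$. Let $T_m(x_1,\ldots,x_m,G)$ be real valued and symmetric in the $x$'s. Measurability is assumed throughout. Let $h$ be a bounded Borel function, scaled so that $|h|\le1$. The target is

$$\theta_m=E\,h(T_m(X_1,\ldots,X_m,F)).$$

As in BGZ, we suppose that $T_m(X_1,\ldots,X_m,F)$ converges weakly to a nondegenerate law $\mathcal L$, and that $m=m(n)\le n$ satisfies $m\to\infty$ and $m/n\to0$.

A resample is a list $j=(j_1,\ldots,j_m)\in\{1,\ldots,n\}^m$. Put

$$S_j=T_m(X_{j_1},\ldots,X_{j_m},F),\qquad \hat S_j=T_m(X_{j_1},\ldots,X_{j_m},\hat F_n),$$

$$B_{m,n}(F)=n^{-m}\sum_j h(S_j),\qquad \theta_{m,n}=EB_{m,n}(F),\qquad B_{m,n}=n^{-m}\sum_j h(\hat S_j).$$

The last quantity is the m out of n bootstrap estimate.

Suppose $j$ has $r=r(j)$ distinct entries, with multiplicities $i_1,\ldots,i_r$. By symmetry, these multiplicities determine the joint law of $(S_j,\hat S_j)$. Write $w(j)$ for the largest of them. A *sequence of lists* means a choice of one list $j=j(n)$ for each $n$.

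### 2.1. What is claimed?

We follow the wording and numbering of the technical report version of BGZ. Their hypotheses (3.11) and (3.13) read as follows in our notation.

**A.** $Eh(S_j)-\theta_m\to0$ along every sequence of lists with $m-r(j)=O(m^{1/2})$.

**B.** $\hat S_j-S_j\to0$ in probability along every sequence of lists with $w(j)=O(m^{1/2})$.

(BGZ express A through $\delta_m(r/m)$, the maximum of $|Eh(S_j)-\theta_m|$ over lists with $r$ distinct entries. They require that $\delta_m(1-xm^{-1/2})\to0$ uniformly for bounded $x\geq 0$.)

Their Theorem 2 makes three assertions.

**I.** $B_{m,n}(F)=\theta_{m,n}+O_P((m/n)^{1/2})$.

**II.** Under A, $\theta_{m,n}-\theta_m\to0$.

**III.** Under A and B, with $h$ continuous, $B_{m,n}-\theta_m\to0$ in probability.

### 2.2. How many ties are there?

Let $c(j)=\sum_l\binom{i_l}{2}$ be the number of pairs $s<t$ with $j_s=j_t$. Each pair is tied in a fraction $1/n$ of the lists, so

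$$n^{-m}\sum_j c(j)=\binom m2\frac1n\le\frac{m^2}{2n}. \tag{2.1}$$

Since $i-1\le\binom i2$ and $(i-1)^2\le2\binom i2$ for integers $i\ge1$, this one count controls both quantities in A and B:

$$m-r(j)\le c(j),\qquad w(j)\le1+(2c(j))^{1/2}. \tag{2.2}$$

Call a sequence of lists *typical* if $c(j)=O(m^2/n)$. Our hypotheses will be the following.

**A′.** $Eh(S_j)-\theta_m\to0$ along every typical sequence.

**B′.** $h(\hat S_j)-h(S_j)\to0$ in probability along every typical sequence.

### 2.3. Examples of success

**Example 1** *The mean.* Let $T_m=m^{1/2}(\bar x-\mu(G))$, where $\mu(G)$ is the mean of $G$ and $F$ has finite positive variance. For every $m=o(n)$, B holds, and A′ holds for all bounded Lipschitz $h$. Condition A can fail even for normal $F$. □

**Example 2** *The minimum.* Let $T_m=m(\min_s x_s-a(G))$, where $a(G)$ is the left end of the support of $G$. Suppose $F$ has a density that is positive and right continuous at $a(F)>-\infty$. For every $m=o(n)$, B holds, and A′ holds for all bounded $h$. □

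### 2.4. Examples of failure

In both examples $F$ is standard exponential. The statistic equals $m\min_s x_s$ when there are no ties, so its law under $F$ is exactly standard exponential.

**Example 3** *Too many ties.* Suppose $m/n^{2/3}$ is unbounded. Choose a subsequence of $n$ along which $m^{3/2}/n\to\infty$ and $m$ is strictly increasing. For the values of $m$ arising there put $d_m=m^2/(4n)$, and for all other values put $d_m=m$. Let

$$T_m=\begin{cases}m\min_s x_s&\text{if the }x_s\text{ take at least }m-d_m\text{ distinct values},\\0&\text{otherwise,}\end{cases}$$

and let $h(t)=e^{-|t|}$. Then A and B hold and $\theta_m=1/2$. But $\theta_{m,n}$ and $B_{m,n}$ tend to $1$ along the subsequence. □

**Example 4** *Loss of tightness.* Suppose $m^2/n\not\to0$. Let $h:\mathbb R\to[0,1]$ be continuous, with $h(t)=e^{-t}$ for $t\ge0$ and

$$h(-k)=\tfrac12,\qquad h\left(-k-\tfrac1{2k}\right)=0,\qquad k=1,2,\ldots$$

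Let

$$T_m=\begin{cases}m\min_s x_s&\text{if the }x_s\text{ are distinct},\\-m-\frac1{2m}1(G\text{ is discrete})&\text{otherwise.}\end{cases}$$

Then A and B hold, but $B_{m,n}-\theta_m$ does not tend to $0$ in probability. □

Each example corresponds to a gap in the appendix of BGZ. Their step (k) takes $m-r$ to be $O_P(m^{1/2})$, although its mean is of order $m^2/n$. Their step (p) uses the continuity of $h$ where tightness is not available.

## 3. Consistency of the m out of n bootstrap

**Theorem 1:** *In the setting of Section 2:*

*(i)* $\operatorname{Var}B_{m,n}(F)\le1/\lfloor n/m\rfloor\le2m/n$.

*(ii) Under* A′, $\theta_{m,n}-\theta_m\to0$.

*(iii) Under* A′ *and* B′, $E|B_{m,n}-\theta_m|\to0$.

*Moreover,* B *implies* B′ *if $h$ is uniformly continuous, or if $h$ is continuous and $S_j$ is tight along every typical sequence.*

**Proof:** Write $Z=B_{m,n}(F)$, $\sigma^2=\operatorname{Var}Z$ and $k=\lfloor n/m\rfloor$. Fix a list $j$. The variable $h(S_j)$ involves at most $m$ observations. By permuting the data we can therefore make $k$ copies of it, $Y_1,\ldots,Y_k$, that involve disjoint sets of observations. These copies are independent, so their average $\bar Y$ has variance at most $1/k$.

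Permuting the data changes neither their joint law nor $Z$, so every copy has the same covariance with $Z$ as $h(S_j)$ does. By Cauchy–Schwarz,

$$\operatorname{Cov}(Z,h(S_j))=\operatorname{Cov}(Z,\bar Y)\le\sigma k^{-1/2}. \tag{3.1}$$

Averaging over $j$ gives $\sigma^2\le\sigma k^{-1/2}$, which is (i).

Next let $a_n(j)$ be numbers in $[0,2]$ that tend to $0$ along every typical sequence. By (2.1) and Markov's inequality, for each $M>0$,

$$n^{-m}\sum_j a_n(j)\le\max\{a_n(j):c(j)\le Mm^2/n\}+\frac1M. \tag{3.2}$$

The maximum is over a finite set containing $(1,\ldots,m)$, and the maximizing lists form a typical sequence. Letting $n\to\infty$ and then $M\to\infty$ shows that the left side tends to $0$.

The choice $a_n(j)=|Eh(S_j)-\theta_m|$ gives (ii). The choice $a_n(j)=E|h(\hat S_j)-h(S_j)|$, permitted by B′ and the boundedness of $h$, gives $E|B_{m,n}-Z|\to0$. Together with (i) and (ii) this gives (iii).

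Finally, along a typical sequence (2.2) gives $w(j)=O(1+mn^{-1/2})=O(m^{1/2})$. So B yields $\hat S_j-S_j\to0$ in probability, and B′ follows if $h$ is uniformly continuous. If $h$ is continuous and $S_j$ is tight, choose $K$ to make $\sup_n P(|S_j|>K)$ small and use uniform continuity on $[-K-1,K+1]$. □

**Note:** The proof of (i) applies unchanged to the average over lists without repetitions. It thus also gives the rate $O_P((m/n)^{1/2})$ for resampling without replacement, which is (3.1) of BGZ.

We now return to the printed assertions. Call an assertion *valid* for a given sequence $m(n)$ if it is true for every $F$, $T$ and $h$ satisfying its hypotheses.

**Theorem 2:** *Let $m\to\infty$ and $m/n\to0$.*

*(a)* I *is always valid.*

*(b)* II *is valid if and only if $m=O(n^{2/3})$.*

*(c)* III, *restricted to uniformly continuous $h$, is valid if and only if $m=O(n^{2/3})$.*

*(d)* III, *for arbitrary continuous $h$, is valid if and only if $m=o(n^{1/2})$.*

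**Proof:** Part (a) is Theorem 1(i) with Chebyshev's inequality.

If $m=O(n^{2/3})$, then along a typical sequence $m-r(j)\le c(j)=O(m^2/n)=O(m^{1/2})$. So A implies A′, and Theorem 1 gives sufficiency in (b) and (c).

If $m=o(n^{1/2})$, a typical sequence eventually has $c(j)=0$. Then $S_j$ has the law of $T_m(X_1,\ldots,X_m,F)$ and is tight, so Theorem 1 gives sufficiency in (d).

Necessity is Example 3 for (b) and (c), and Example 4 for (d). □

Usually the condition on ties is known for all smooth test functions at once. Tightness is then automatic, and indicators are covered as well.

**Corollary:** *Let $m\to\infty$ and $m/n\to0$. Suppose that* B *holds and that* A′ *holds for every bounded Lipschitz test function. Then*

$$E\Big|B_{m,n}-\int h\,d\mathcal L\Big|\to0$$

*for every bounded Borel $h$ that is continuous $\mathcal L$-almost everywhere. If $m=O(n^{2/3})$, one may assume* A *in place of* A′.

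**Proof:** Along a typical sequence, A′ gives $S_j\Rightarrow S$, where $S$ has law $\mathcal L$. As in the proof of Theorem 1, B gives $\hat S_j-S_j\to0$ in probability. Hence $(S_j,\hat S_j)\Rightarrow(S,S)$. By the continuous mapping theorem, $\theta_m\to\int h\,d\mathcal L$, and A′ and B′ hold for the given $h$. Apply Theorem 1(iii). The last statement holds because A implies A′ when $m=O(n^{2/3})$. □

## 4. Conclusions

- The variance assertion needs only the boundedness of $h$ and the invariance of the bootstrap average under permutations of the data.
- The scale at which ties must be harmless is $m^2/n$. This agrees with the scale $m^{1/2}$ of BGZ when $m$ is of order $n^{2/3}$, and exceeds it for larger $m$.
- Counting tied pairs also enlarges the scope of the theorem. When $m=O(n^{2/3})$, A′ is strictly weaker than A, as the sample mean shows. By the Corollary, the bootstrap is consistent in Examples 1 and 2 whenever $m\to\infty$ and $m=o(n)$.

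## Appendix

**Checking the examples**

**Example 1:** Take $\mu(F)=0$ and write $v=\operatorname{Var}X_1$. The variable $S_j$ has the law of $m^{-1/2}\sum_{l\le r}i_lX_l$, and

$$E\Big(m^{-1/2}\sum_{l\le r}i_lX_l-m^{-1/2}\sum_{l\le m}X_l\Big)^2=\frac vm\Big(\sum_{l\le r}(i_l-1)^2+m-r\Big)=\frac{2v\,c(j)}m. \tag{a}$$

This is $O(m/n)$ along typical sequences, which gives A′ for bounded Lipschitz $h$. Also $S_j-\hat S_j=m^{1/2}\bar X_n=O_P((m/n)^{1/2})$, which gives B.

To see that A can fail, let $F$ be standard normal and $h=\cos$. Let one index occur $d+1$ times, with $d=\lfloor m^{1/2}\rfloor$, and let the other indices in the list occur once. Then $m-r=d$, and $S_j$ is centered normal with variance $1+d(d+1)/m\to2$. So $Eh(S_j)\to e^{-1}$, whereas $\theta_m=e^{-1/2}$. □

**Example 2:** The variable $S_j$ has the law of $m(\min_{l\le r}X_l-a(F))$. This differs from $T_m(X_1,\ldots,X_m,F)$ only if the smallest of $X_1,\ldots,X_m$ has index greater than $r$. That event has probability $(m-r)/m\le c(j)/m$, which gives A′. Also

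$$S_j-\hat S_j=m\Big(\min_{l\le n}X_l-a(F)\Big)=O_P(m/n),$$

which gives B. □

**Example 3:** B is trivial, since $T_m$ does not depend on $G$. The observations are almost surely distinct, and the minimum of $r$ of them is exponential with rate $r$. Hence

$$Eh(S_j)=\frac r{r+m}\quad\text{if }m-r\le d_m,\qquad h(S_j)=1\text{ a.s. otherwise.} \tag{b}$$

Thus $\theta_m=1/2$, and A holds because $d_m/m^{1/2}\to\infty$.

Let $R$ be the number of distinct entries in a uniformly random list. It is a sum of $n$ indicators, each with variance at most $m/n$. Any two of them have covariance $(1-2/n)^m-(1-1/n)^{2m}\le0$. So $\operatorname{Var}R\le m$. By Bonferroni's inequality, for large $n$,

$$E(m-R)=m-n\big(1-(1-1/n)^m\big)\ge\binom m2\frac1n-\binom m3\frac1{n^2}\ge\frac{m^2}{3n}. \tag{c}$$

Along the chosen subsequence, Chebyshev's inequality now gives

$$P(m-R\le d_m)\le\frac{m}{(m^2/(12n))^2}=\frac{144\,n^2}{m^3}\to0. \tag{d}$$

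By (b) and (d), $1-144n^2/m^3\le B_{m,n}=B_{m,n}(F)\le1$ almost surely for large $n$ in the subsequence. Both $B_{m,n}$ and its mean $\theta_{m,n}$ therefore tend to $1$ there. □

**Example 4:** If $j$ has no repetitions, $S_j$ is standard exponential. Otherwise $S_j=-m$. In both cases $Eh(S_j)=1/2=\theta_m$, so A holds. B holds because $|\hat S_j-S_j|\le1/(2m)$.

Since $\hat F_n$ is discrete, $h(\hat S_j)=0$ whenever $j$ has a repetition. For the other lists, $\hat S_j=S_j$ almost surely. Therefore

$$EB_{m,n}=\frac12\prod_{s=1}^{m-1}\Big(1-\frac sn\Big)\le\frac12\exp\Big(-\frac{m(m-1)}{2n}\Big). \tag{e}$$

As $m^2/n\not\to0$, this stays bounded away from $1/2$ along a subsequence. Since $B_{m,n}$ is bounded, it cannot converge to $1/2$ in probability. □

## References

Bickel, P.J., Götze, F. and van Zwet, W.R. (1997). Resampling fewer than n observations: gains, losses, and remedies for losses. *Statist. Sinica* **7**, 1-31. Also Technical Report 419, Department of Statistics, University of California, Berkeley.

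Dembo, A., Kagan, A. and Shepp, L.A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* **7**, 343-350.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7**, 1-26.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293-325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

Politis, D.N. and Romano, J.P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22**, 2031-2050.

Politis, D.N., Romano, J.P. and Wolf, M. (1999). *Subsampling.* Springer, New York.

Soloff, J.A., Barber, R.F. and Willett, R. (2023). Bagging provides assumption-free stability. arXiv:2301.12600.

Su, W. (2026). On the failure of bootstrapping the zeroth Betti curve. arXiv:2612.02066.

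Zhou, Z., Mentch, L. and Hooker, G. (2019). V-statistics and variance estimation. arXiv:1912.01089.
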